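# On Vandermonde structure and the uniqueness of multilinear decomposition below the Sidiropoulos–Bro bound

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sidiropoulos and Bro proved that an $F$-component $N$-way model is unique when its k-ranks sum to at least $2F+N-1$. We show that the growth of this threshold with $N$ is caused by one family of models. Suppose that all k-ranks are at least 2 and that their sum falls short by $t$, where $1\le t\le N-3$; this covers every sum down to Kruskal's three-way value $2F+2$. Then the model is unique unless deleting at most $t-1$ modes and components in total leaves loading matrices that are, up to bases and scaling, Vandermonde with common generators. Neither the range of $t$ nor the number of deletions can be improved. For a shortfall of one, again with k-ranks at least 2, we obtain a necessary and sufficient condition for every $N\ge3$.

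KEY WORDS: PARAFAC; CANDECOMP; uniqueness; k-rank; Khatri–Rao product; Vandermonde matrix; splitting theorem

## 1. INTRODUCTION

Take $F\ge 2$ distinct nodes $\tau_f$ with non-zero weights $\lambda_f$, and form the moments $m_e=\sum_f\lambda_f\tau_f^e$, $e\ge0$. The first $2F$ moments determine the nodes and weights, and the first $2F-1$ do not. Now arrange the moments in a $k_1\times\dots\times k_N$ array with entries $m_{i_1+\dots+i_N}$, where $0\le i_\delta<k_\delta$ and $2\le k_\delta\le F$. This array follows an $F$-component multilinear model with Vandermonde loadings. It contains only $1+\sum_\delta(k_\delta-1)$ moments, so the model is not unique when $\sum_\delta k_\delta\le 2F+N-2$.

The general $F$-component model, over $\mathbb R$ or $\mathbb C$, is

$$\underline{\mathbf X}=\sum_{f=1}^F x_f,\qquad x_f=a_f^{(1)}\otimes\dots\otimes a_f^{(N)}\tag{1}$$

with loading matrices $\mathbf A^{(\delta)}=[a_1^{(\delta)},\dots,a_F^{(\delta)}]$. We call it *unique* if every expression of $\underline{\mathbf X}$ as a sum of at most $F$ rank-1 arrays consists of the terms $x_f$. The k-rank $k_\delta$ is the largest $k$ such that every $k$ columns of $\mathbf A^{(\delta)}$ are independent. Kruskal [1] proved uniqueness for $N=3$ when the k-ranks sum to at least $2F+2$. Sidiropoulos and Bro [2] proved it for all $N\ge3$ when

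$$\sum_{\delta=1}^N k_\delta\ge 2F+N-1\tag{2}$$

Derksen [3] showed, with Vandermonde examples, that (2) is sharp.

Each mode after the third thus raises the threshold by one. We ask whether any models other than Vandermonde ones need this increase. Theorem 4 shows that, when all k-ranks are at least 2, every non-unique model with k-rank sum at least $2F+2$ becomes a Vandermonde model after a few deletions. If (2) fails by $t$, at most $t-1$ modes and components have to be deleted in total.

Earlier work below the threshold (2) is mostly of two kinds. The first gives sufficient conditions that use more than the k-ranks. Examples are the compound-matrix conditions of Domanov and De Lathauwer [4], the reshaped Kruskal criterion [5], and the criterion of Lovitz and Petrov [6]. These certify many individual models in our range, but they do not describe the models that fail to be unique. The second kind settles special cases, such as small $F$ [7] or three-way models with a loading matrix of full column rank [8]. For three-way models with k-rank sum $2F+1$, it is also known that rank and border rank equal $F$ [9].

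Two results are closest to ours. Angelini, Chiantini and Vannieuwenhoven [10] considered symmetric $I\times I\times I\times I$ arrays with $2I-1$ components of k-rank $I$. They showed that a second symmetric decomposition forces the loadings onto a rational normal curve, that is, into Vandermonde form. This is a symmetric instance of $N=4$, $t=1$. Mirandola and Zémor [11] showed, in the language of codes, that two matrices of full k-rank whose Khatri–Rao product has the least possible rank are Vandermonde, apart from borderline sizes. We need an extension of their theorem, because a competing decomposition need not have full k-rank, and neither need a Khatri–Rao product of several modes.

Section 2 collects definitions, known theorems and four lemmas. Section 3 proves the main result and its sharpness, and Section 4 concludes. The longest auxiliary proof is in the Appendix.

## 2. PRELIMINARIES

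*Definition 1*

A matrix with $F$ columns is of *Vandermonde type*, with distinct generators $\tau_1,\dots,\tau_F$, if its $f$th column is a non-zero multiple of $\mathbf L(1,\tau_f,\dots,\tau_f^{k-1})^{\mathrm T}$, where $k\le F$ and $\mathbf L$ has full column rank. Several matrices are *jointly Vandermonde* if they are of Vandermonde type with the same generators. The values of $k$ may differ.

Such a matrix has rank and k-rank $k$. We use three elementary facts.

* **(V1)** The generators may be replaced by their images under any Möbius transformation that keeps them finite.
* **(V2)** A matrix of k-rank $F$ or $F-1\ge1$ is of Vandermonde type for every choice of generators. In the second case its kernel is spanned by one vector without zero entries, and column scaling adjusts this vector freely.
* **(V3)** If $2\le k\le F-2$, the generators are determined up to a Möbius transformation. Indeed, modulo any $k-2$ columns, any four others lie in a plane and have the cross-ratio of their generators.

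A finite family of non-zero vectors is *connected* if it cannot be divided into two non-empty parts whose spans meet only in zero. A *dependency* is the coefficient vector of a vanishing linear combination, and a *circuit* is a minimal dependent subfamily. To *contract* some members is to remove them and take the others modulo their span. The following facts are standard [12, Chapters 4 and 8].

* **(C1)** Circuits are connected, and so is the union of two connected subfamilies with a common member. In a connected family, any two members lie in a common circuit. The dependencies of a family are spanned by those of its circuits, and they restrict to dependencies of each connected component.
* **(C2)** For each member of a connected family, either deleting it or contracting it leaves a connected family (Tutte's theorem).
* **(C3)** If a family is divided into two parts, the dimension of the intersection of their spans does not increase when members are deleted or contracted.

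For rank-1 arrays $z_i=z_i^1\otimes\dots\otimes z_i^N$, $i=1,\dots,n$, and a set $J$ of modes, put $z_i^J=\bigotimes_{\delta\in J}z_i^\delta$. For a set $P$ of indices, write

$$z(P)=\sum_{i\in P}z_i,\qquad V_J(P)=\operatorname{span}\{z_i^J:i\in P\},\qquad d_J(P)=\dim V_J(P)$$

In $V_J$ and $d_J$ we omit $P$ when it contains all indices. Thus $d_J$ is the rank of a Khatri–Rao product.

*Theorem 1 (Kruskal [1], Sidiropoulos and Bro [2]; in this form, [6, Theorem 1])*

If $N\ge3$ and (2) holds, the model (1) is unique.

*Theorem 2 (splitting theorem; Lovitz and Petrov [6, Theorem 4 and Proposition 5])*

If the rank-1 arrays $z_1,\dots,z_n$ are connected, their span has dimension at least $1+\sum_\delta(d_\delta-1)$. Moreover, the family $(z_i^J)$ is connected for every non-empty $J$.

*Definition 2*

A *primitive relation* is a family of $n$ rank-1 arrays that sums to zero while no proper non-empty subfamily does. It is connected, so Theorem 2 gives

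$$n-2\ge\sum_\delta(d_\delta-1)\tag{3}$$

The relation is *tight* if equality holds. A *cut* is a set $P$ with $2\le|P|\le n-2$ such that $z(P)$ has rank 1.

Inequality (3) remains valid when modes are grouped. In three-way relations we call the modes $A,B,C$ and write $z_i=a_i\otimes b_i\otimes c_i$.

*Lemma 1 (tight relations without cuts)*

If a tight three-way relation with $d_A,d_B,d_C\ge2$ has no cut, then the matrices $[a_i]$, $[b_i]$ and $[c_i]$ are jointly Vandermonde.

This is the required extension of [11, Theorem 4.2]. It is proved in the Appendix. The next two lemmas remove the cuts.

*Lemma 2 (merging blocks)*

Let a tight relation be partitioned into $m\ge2$ blocks $P_l$, with each $z(P_l)=\bigotimes_\delta u_l^\delta$ of rank 1. Then the block sums form a tight relation. If $V'_\delta$ and $d'_\delta$ are its spans and dimensions, the natural map

$$\bigoplus_l V_\delta(P_l)/\langle u_l^\delta\rangle\longrightarrow V_\delta/V'_\delta\tag{4}$$

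is an isomorphism for every $\delta$. In particular, whenever $z(P)$ has rank 1,

$$d_\delta(P)+d_\delta(P^c)=d_\delta+1\tag{5}$$

*Proof*

The block sums form a primitive relation. So does each block together with the negative of its sum, and $u_l^\delta\in V_\delta(P_l)$. Adding (3) over these $m+1$ relations gives

$$n-2\ge\sum_\delta\Big[d'_\delta-1+\sum_l\big(d_\delta(P_l)-1\big)\Big]\ge\sum_\delta(d_\delta-1)=n-2$$

The second inequality holds because (4) is onto. Equality throughout proves the first two assertions. For (5), use the partition $\{P,P^c\}$. ■

*Lemma 3*

In a tight three-way relation, let $X$ be a set of $s$ indices such that $(b_i)_{i\in X}$ has k-rank $d_B$, where $2\le d_B\le s-2$. Then there is a partition as in Lemma 2 with the following properties.

(a) The $b_i$ are parallel within each block, so each block contains at most one index of $X$.

(b) Either $d'_A=1$, or $d'_C=1$, or the merged relation has jointly Vandermonde factor matrices, each of rank at least 2.

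(c) If $d'_A=1$ and the $a_i$, $i\in X$, are pairwise non-parallel, then $d_A\ge s$. The same holds for $C$.

*Proof*

Among the partitions that have rank-1 block sums and satisfy (a), take one with the fewest blocks. The partition into singletons shows that there is one.

Suppose that the merged relation has a cut, and let $P$ be the union of the corresponding blocks. If $d_B(P)$ and $d_B(P^c)$ were both less than $d_B$, the k-rank assumption and (5) would give

$$s\le d_B(P)+d_B(P^c)=d_B+1$$

which is false. Hence one of them is $d_B$, and by (5) the other is 1. The blocks on the latter side can then be united, contrary to minimality. So there is no cut, and Lemma 1 gives (b).

If $d'_A=1$, all block sums have the same first factor $w$, up to scale. At least $s-1$ blocks contain an $a_i$ not parallel to $w$, and each of them has $d_A(P_l)\ge2$. Now (4) gives $d_A\ge s$. ■

The last lemma is the classical non-uniqueness of the truncated moment problem, in the form that we need.

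*Lemma 4*

Let $\tau_1,\dots,\tau_F$ be distinct. Suppose that $a_f^{(\delta)}$ is a non-zero multiple of $p_\delta(\tau_f)$, where the $p_\delta$ are vector polynomials whose degrees sum to at most $2F-2$. Suppose also that one $p_\delta$ has the form in Definition 1 with $k\ge2$. Then the model (1) is not unique.

*Proof*

Write $\underline{\mathbf X}=\sum_f\lambda_f\bigotimes_\delta p_\delta(\tau_f)$. This array depends only on the moments $m_0,\dots,m_{2F-2}$, which are the first $2F-1$ coefficients at infinity of

$$\sum_f\frac{\lambda_f}{\zeta-\tau_f}=\frac{G(\zeta)}{H(\zeta)},\qquad H(\zeta)=\prod_f(\zeta-\tau_f)$$

Since $G$ and $H$ are coprime, there are polynomials $U,W$ of degree less than $F$ with $UH-WG=1$. Then

$$\frac{G+\varepsilon U}{H+\varepsilon W}-\frac GH=\frac{\varepsilon}{H(H+\varepsilon W)}=O(\zeta^{-2F})$$

For small real $\varepsilon\ne0$, the polynomial $H+\varepsilon W$ has $F$ simple roots, which are real if the data are real. None of them is a $\tau_f$, because $W(\tau_f)\neq0$. Partial fractions therefore give new nodes and weights with the same moments. The resulting decomposition has different loading directions in the Vandermonde mode. ■

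## 3. MAIN RESULT

We first treat two decompositions that have no proper partial sum in common.

*Theorem 3 (primitive case)*

Let $x_1,\dots,x_s$ be the components of an $N$-way model with all $k_\delta\ge2$. Suppose that $x_1,\dots,x_s,-y_1,\dots,-y_r$ is a primitive relation with $r\le s$. If

$$\sum_\delta k_\delta\ge2s+v-1\tag{6}$$

for an integer $v\ge3$, then some $v+1$ loading matrices of the model are jointly Vandermonde.

*Proof*

Denote the terms of the relation by $z_1,\dots,z_n$, and let $X$ index the $x$'s. By (3),

$$\sum_\delta(k_\delta-1)\le2s-2\tag{7}$$

so $v<N$. Assume that no $v+1$ loading matrices are jointly Vandermonde. We will divide the modes into $v$ groups, none containing a jointly Vandermonde pair, and then find such a pair inside a group.

*(i) Grouping the modes.* Call a mode *large* if $k_\delta\ge s-1$, and *small* otherwise. By (V2), the number $\ell$ of large modes is at most $v<N$. So there is a small mode, and $s\ge4$. If $\ell\ge3$, the left side of (7) would be at least $3(s-2)+1>2s-2$. Hence $\ell\le2<v$.

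By (V1) and (V3), being jointly Vandermonde is an equivalence relation on the small modes of Vandermonde type. Regard every other small mode as a class by itself. By (V2) and our assumption, each class has at most $v-\ell$ members. List the small modes class by class and deal them cyclically into $v-\ell$ groups. Let each large mode form a group by itself. This gives $v$ non-empty groups, none of which contains two jointly Vandermonde modes.

*(ii) Tight three-way relations.* If every group $G$ had $d_G\ge\sum_{\delta\in G}k_\delta$, then (6) and the grouped form of (3) would give $2s-2\ge2s-1$. So some group contains a minimal non-empty set $J$ with $d_J<\sum_{\delta\in J}k_\delta$. Since $d_\delta\ge k_\delta$, we have $|J|\ge2$, and so all modes in $J$ are small. The set $R$ of modes outside $J$ has at least $v-1\ge2$ elements.

For every $j\in J$, Theorem 2 and minimality give

$$d_J\ge d_{J\setminus j}+d_j-1\ge\sum_{\delta\in J}k_\delta-1\ge d_J$$

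Therefore

$$d_j=k_j,\qquad d_{J\setminus j}=\sum_{\delta\in J\setminus j}k_\delta,\qquad d_J=\sum_{\delta\in J}k_\delta-1\tag{8}$$

Let $c_1,\dots,c_n$ be the columns of a matrix whose rows form a basis of the dependencies of $(z_i^J)$. Each coordinate of $z_i^R$, as a function of $i$, is such a dependency. Hence $z_i^R=\pi(c_i)$ for a linear map $\pi$. Consequently

$$\sum_i z_i^{J\setminus j}\otimes z_i^j\otimes c_i=0\tag{9}$$

is a primitive three-way relation, because $\pi$ would carry a vanishing partial sum to one of the original relation. It is tight by (8), since $d_C=n-d_J$. The vectors $c_i$ do not depend on $j$.

Apply Lemma 3 to (9), with mode $j$ as $B$, and call the resulting partition $\Pi_j$.

*(iii) Excluding $d'_A=1$ and $d'_C=1$.* We use the following claim.

> Let $E$ be a set of at least two modes. Suppose that all sums $z(P)$, $P\in\Pi_j$, have the form $w\otimes h_P$ for one array $w$ in the modes $E$. Then $E$ consists of two modes of k-rank 2. Moreover, every block is a pair $\{x,-y\}$, with $x^E,y^E$ independent and with $x,y$ parallel in all other modes.

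To prove it, call an $x$ *light* if its block contains at most one $y$. The block sums are non-zero. Applying a generic functional in the modes outside $E$ to the block of a light $x$ gives

$$w=\lambda x^E+\mu y^E,\qquad\lambda\ne0\tag{10}$$

where the second term is absent if the block is $\{x\}$.

Suppose that $w$ has rank 1. Two rank-1 arrays that are non-parallel in two modes have a sum of rank 2. So each light $x$ is parallel to $w$ in all modes of $E$ but at most one. No two $x$'s are parallel in any mode, so at most two are light. If some block is $\{x\}$, then $x^E$ is parallel to $w$ and no other $x$ is light. This requires $r\ge2(s-1)>s$. If no block is $\{x\}$, then $r\le s$ makes all $s\ge4$ of the $x$'s light. Both cases are impossible.

Thus $w$ does not have rank 1, and no block is $\{x\}$. Since $r\le s$, the blocks are $s$ pairs, and $w$ has rank 2 by (10). In each pair $x^E$ and $y^E$ are independent, so $x-y=w\otimes h_P$ forces $x$ and $y$ to be parallel outside $E$.

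The arrays $x^E$ and $y^E$ are non-parallel in at least two modes. Hence, for each $\delta\in E$, the mode-$\delta$ fibres of $w$ span $\langle x^\delta,y^\delta\rangle$. This space does not depend on the block, so it contains all $s$ loading vectors. It follows that $k_\delta=2$ and that $x^\delta,y^\delta$ are independent. If $|E|\ge3$, Theorem 1 would make the decomposition (10) unique, whereas $s\ge4$ non-parallel arrays $x^E$ occur in such decompositions. This proves the claim.

If $d'_C=1$, apply $\pi$ to the block sums and use the claim with $E=R$. The $x^J$ then span $V_J$. Each block sum is a non-zero multiple of $x^J\otimes w$, and these sums add to zero. So $d_J\le s-1$. By (8), $\sum_\delta k_\delta\le s+4<2s+2$, contrary to (6).

If $d'_A=1$, Lemma 3(c) gives $d_{J\setminus j}\ge s$. By (8), $J\setminus j$ is then not a single small mode, so the claim applies with $E=J\setminus j$. Now (8) gives $d_{J\setminus j}=4$, while (4) gives $d_{J\setminus j}=1+s\ge5$.

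Hence, for every $j\in J$, merging (9) along $\Pi_j$ gives three jointly Vandermonde matrices of rank at least 2. Let $\mathbf C_j$ be the third of them, with one column $c_Q$ for each block $Q\in\Pi_j$. If there are $m$ blocks, tightness gives

$$2\le\operatorname{rank}\mathbf C_j\le m-3\tag{11}$$

By Lemma 3(a), the loading matrix $\mathbf A^{(j)}$ is of Vandermonde type. Its generators are those of $\mathbf C_j$ at the blocks containing $x_1,\dots,x_s$.

*(iv) Comparing generators.* Take distinct $j,j'\in J$ and a block $P\in\Pi_{j'}$. By (5), the spans of $(c_i)_{i\in P}$ and $(c_i)_{i\notin P}$ meet in dimension 1.

Suppose that $P$ meets two blocks of $\Pi_j$. Its complement contains at least $s-1\ge3$ indices of $X$, so it meets at least three blocks of $\Pi_j$. Since $m\ge5$, we can choose one index $e_Q$ in each $Q\in\Pi_j$ so that at least two chosen indices lie in $P$ and at least two lie outside it.

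For each $Q$, the vectors $(c_i)_{i\in Q}$ together with $c_Q$ are connected, by Theorem 2. Choose a circuit among them that contains $c_{e_Q}$ and $c_Q$, and let $H_Q$ be the span of its other members. Then $c_Q\notin H_Q$, and $c_{e_Q}$ is a non-zero multiple of $c_Q$ modulo $H_Q$. By (4), $\sum_QH_Q$ meets the column space of $\mathbf C_j$ only in zero.

Contract these other members, and delete all remaining $c_i$ except the $c_{e_Q}$. The result is a copy of $\mathbf C_j$, up to column scaling. If $\rho=\operatorname{rank}\mathbf C_j$ and $g$ of the chosen indices lie in $P$, the spans of its two parts meet in dimension

$$\min(g,\rho)+\min(m-g,\rho)-\rho\ge2$$

by (11) and $2\le g\le m-2$. This contradicts (C3).

So $\Pi_{j'}$ refines $\Pi_j$, and by symmetry the two partitions coincide. Then $\mathbf C_j$ and $\mathbf C_{j'}$ agree up to column scaling. By (11) and (V3), their generators agree up to a Möbius transformation. Hence $\mathbf A^{(j)}$ and $\mathbf A^{(j')}$ are jointly Vandermonde, although $j$ and $j'$ lie in one group. This contradicts (i). ■

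For an arbitrary model we obtain the following.

*Theorem 4 (uniqueness down to $2F+2$)*

Let the model (1) have all $k_\delta\ge2$, and suppose that

$$\sum_{\delta=1}^Nk_\delta\ge2F+N-1-t$$

for an integer $t$ with $1\le t\le N-3$. If the model is not unique, then one can delete $p$ components and $q$ modes, with $p+q\le t-1$, so that the remaining loading matrices are jointly Vandermonde.

*Proof*

Take a different decomposition $\sum_g y_g$ with at most $F$ terms. Partition the terms $x_f$ and $-y_g$ into primitive relations. If every part with at least as many $x$'s as $y$'s were a pair $\{x,-y\}$, counting would show that there are no other parts, and the decompositions would coincide. So some part contains $s\ge2$ of the $x$'s and at most $s$ of the $y$'s. Put $p=F-s$.

The function

$$h(u)=\sum_\delta\min(k_\delta,u)-2u$$

is concave and integer-valued on the integers. We have $h(2)=2N-4$, and (3) gives $h(s)\le N-2<h(2)$. Therefore $h$ falls by at least 1 at every step after $s$, and

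$$N-2\ge h(s)\ge h(F)+p\ge N-1-t+p\tag{12}$$

The submodel formed by these $s$ components has k-ranks at least $\min(k_\delta,s)$. It thus satisfies (6) with $v=N-t+p\ge3$. By Theorem 3, all but $q=N-v-1=t-1-p$ of its loading matrices are jointly Vandermonde. ■

*Remark 1*

The number $t-1$ cannot be lowered. Let $2\le t\le N-3$, and take distinct positive $\tau_f$. In $t-1$ modes use the columns $(1,\tau_f,\tau_f^3)^{\mathrm T}$. Their k-rank is 3, since each $3\times3$ minor is a Vandermonde determinant times a sum of three nodes.

No seven of these columns form a matrix of Vandermonde type. Such columns would be zeros of a non-zero quadratic form, which would give a non-zero polynomial of degree at most 6 with seven roots.

For large $F$, fill the other modes with Vandermonde matrices on the same nodes, with $2\le k_\delta\le F$ and with degrees $k_\delta-1$ summing to $2F-2-3(t-1)$. The k-ranks then sum to $2F+N-1-t$, and Lemma 4 shows that the model is not unique. If $F\ge t+5$, any $t-2$ deletions leave one of the cubic modes with at least seven columns.

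*Remark 2*

The conclusion of Theorem 4 fails for $t=N-2$, that is, for k-rank sum $2F+1$. Let $N\ge4$ and $F=3N-4$. Use the cubic columns of Remark 1 in $N-1$ modes and the $F\times F$ identity in the last. The k-ranks sum to $3(N-1)+F=2F+1$.

The entries of $\xi(\tau)=(1,\tau,\tau^3)^{\otimes(N-1)}$ are the monomials $1,\tau,\dots,\tau^{F-1},\tau^{F+1}$. So the slices $\xi(\tau_1),\dots,\xi(\tau_F)$ of the array are independent. Put $\tau_0=-\sum_{f=1}^F\tau_f$. The polynomial $\prod_{f=0}^F(\tau-\tau_f)$ has no term in $\tau^F$, so $\xi(\tau_0)$ lies in the span of the slices. Exchanging it for a suitable $\xi(\tau_f)$ gives another rank-1 basis of that span, and hence another decomposition. Yet any $N-3$ deletions leave a cubic mode with at least $2N-1\ge7$ columns.

When (2) fails by exactly one, nothing is deleted, and the exceptions can be listed for three-way arrays as well.

*Theorem 5 (shortfall of one)*

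Let $N\ge3$, let all $k_\delta\ge2$, and let $\sum_\delta k_\delta=2F+N-2$. The model (1) fails to be unique if and only if at least one of the following holds.

(a) All loading matrices are jointly Vandermonde.

(b) $N=3$, one loading matrix has k-rank $F$, and the other two, $\mathbf A$ and $\mathbf B$, satisfy $\operatorname{rank}(\mathbf{ADB}^{\mathrm T})=1$ for some non-singular diagonal $\mathbf D$.

*Proof*

Condition (a) implies non-uniqueness by Lemma 4. For $N\ge4$, the converse is Theorem 4 with $t=1$. So let $N=3$.

Suppose first that the third mode has k-rank $F$, so that $k_A+k_B=F+1$. We argue as in [8]. If a diagonal $\mathbf D$ has $u$ non-zero entries, Sylvester's inequality gives

$$\operatorname{rank}(\mathbf{ADB}^{\mathrm T})\ge\min(u,k_A)+\min(u,k_B)-u$$

This is at least 1 for $1\le u\le F$, and at least 2 for $2\le u\le F-1$. The matrices $\mathbf{ADB}^{\mathrm T}$ therefore form an $F$-dimensional space, which is the span of the slices of $\underline{\mathbf X}$. Decompositions with at most $F$ terms correspond to rank-1 bases of this space. There is a second one exactly when some $\mathbf D$ with $u\ge2$ gives rank 1. This requires $u=F$, which is (b).

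Now suppose that all k-ranks are less than $F$ and that the model is not unique. If they all equal $F-1$, then (a) holds by (V2). Otherwise label the modes so that $k_B\le F-2$. The derivation of (12) needs only $N\ge3$, and with $t=1$ it gives $p=0$. The primitive relation found there thus contains all $F$ components, and

$$2F-2=\sum_\delta(k_\delta-1)\le\sum_\delta(d_\delta-1)\le n-2\le2F-2$$

So it is tight, and $d_\delta=k_\delta<F$. By Lemma 3, the merged relation has jointly Vandermonde factor matrices. The complement of any block $P$ contains at least $F-1\ge k_\delta$ of the $x$'s, so (5) gives $d_\delta(P)=1$ in every mode. Each $x_f$ is therefore parallel to the sum of its block, and (a) follows. ■

*Remark 3*

Consider $I\times I\times I\times I$ models with $F=2I-1$ and all k-ranks equal to $I\ge2$. The reshaped criterion of Lovitz and Petrov [6, Theorem 11], which contains the reshaped Kruskal criterion, requires a grouping of the modes with $\sum_J(d_J-1)\ge2F-1$, the ranks being computed on the $F$ components. Here a single mode contributes $I-1$ and a larger group at most $F-1=2(I-1)$. The total is at most $2F-2$, so that criterion certifies none of these models. Theorem 5 decides all of them, without the symmetry that [10] assumes of both decompositions.

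## 4. CONCLUSIONS

For models whose k-ranks are all at least 2, Kruskal's threshold $2F+2$ serves for every number of modes, except for models that contain a large Vandermonde submodel. The reason lies in the Khatri–Rao product. The argument of Sidiropoulos and Bro loses one unit of k-rank each time two modes are merged. The proof of Theorem 3 shows that, for the terms of two competing decompositions in this range, the rank of a group of modes falls below the sum of its k-ranks only if the group contains modes with common Vandermonde generators. Below $2F+2$ other exceptions appear, as Remark 2 shows. We have not classified them for $N\ge4$.

## APPENDIX: Proof of Lemma 1

We need one fact about circuits.

*Lemma 5*

Let $D$ be the space of dependencies of a connected family. A quadratic form on $D$ that vanishes on the dependencies of all circuits is zero.

*Proof*

We use induction on the size of the family. The case $\dim D\le1$ is clear, so let $\dim D\ge2$.

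Suppose that contracting some member $e$ leaves a connected family. Dropping coordinate $e$ maps $D$ isomorphically onto the dependencies of that family, and dependencies of minimal support lift to dependencies of minimal support. The induction hypothesis then applies.

Otherwise, by (C2), every deletion leaves a connected family. By induction the form vanishes on each hyperplane $\{\gamma\in D:\gamma_e=0\}$. A non-zero quadratic form has at most two linear factors, so the coordinate functionals on $D$ would have at most two directions. They span the dual of $D$, so there would be exactly two, and $\dim D=2$. Then $D$ would have a basis with disjoint supports, contrary to connectedness. ■

*Main proof*

Let $\mathcal A,\mathcal B,\mathcal C$ be the row spaces of $[a_i],[b_i],[c_i]$, and put $M_i=a_i\otimes b_i$. Tightness means $n=d_A+d_B+d_C-1$. Every vector in $\mathcal C$ is a dependency of the $M_i$, so

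$$d_{AB}\le n-d_C=d_A+d_B-1$$

Theorem 2 gives the reverse inequality. Hence $\mathcal C$ is the whole space of dependencies of the $M_i$. This statement and Steps 1–3 hold under every permutation of the three modes.

*Step 1. Let $S$ be a proper non-empty set with $(M_i)_{i\in S}$ connected. Let $P\subseteq S^c$ be a circuit modulo $V_{AB}(S)$, with coefficients $\gamma_i$, and put $W=\sum_{i\in P}\gamma_iM_i$. Then $\operatorname{rank}W\le1$. For at least one such $P$ we have $W\ne0$.*

The second assertion holds because $V_{AB}(S)$ and $V_{AB}(S^c)$ meet non-trivially, and circuits span the dependencies modulo $V_{AB}(S)$.

For the first we adapt the ear argument of [6]. Put

$$\eta(S)=d_{AB}(S)-d_A(S)-d_B(S)+1$$

This is non-negative on connected sets by Theorem 2, and it is zero on the full set. Let $e_A=d_A(S\cup P)-d_A(S)$, and define $e_B$ likewise. The column space of $W$ lies in $V_A(S)\cap V_A(P)$, so $d_A(P)\ge e_A+\operatorname{rank}W$, and similarly for $B$. Sylvester's inequality $\operatorname{rank}W\ge d_A(P)+d_B(P)-|P|$ now gives $|P|\ge e_A+e_B+\operatorname{rank}W$. Hence

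$$\eta(S\cup P)-\eta(S)=|P|-1-e_A-e_B\ge\operatorname{rank}W-1\tag{13}$$

If $W\ne0$, then $P$ extends to a circuit by members of $S$, so $S\cup P$ is connected. Every connected set can thus be enlarged step by step to the full set without decreasing $\eta$. So $\eta$ vanishes on all connected sets, and (13) gives $\operatorname{rank}W\le1$.

*Step 2. There is no $T$ with $2\le|T|\le n-2$ and $z(T)=u\otimes W$, where $u$ is a vector in mode $A$ and $W$ is a matrix.*

Suppose that there is. Every functional $\alpha$ on $V_A$ with $\alpha(u)=0$ gives a dependency $(\alpha(a_i))$ of the $b_i\otimes c_i$ on $T$, and also one on $T^c$. Since $d_A\ge2$, one of these dependencies is non-zero for some $\alpha$. Exchanging $T$ and $T^c$ if necessary, we find a connected component $P$ of $(b_i\otimes c_i)_{i\in T}$ with $|P|\ge2$. By (C1), every $\alpha$ with $\alpha(u)=0$ annihilates $z(P)$. So $z(P)=u\otimes W'$.

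Apply Step 1 to the modes $B,C$ and the connected set $P$. It gives a rank-1 matrix in $V_{BC}(P)\cap V_{BC}(P^c)$. All dependencies of the $b_i\otimes c_i$ lie in $\mathcal A$, so this matrix equals

$$\sum_{i\in P}\alpha(a_i)\,b_i\otimes c_i=\alpha(u)W'$$

for some functional $\alpha$. Thus $W'$ has rank 1 and $P$ is a cut, contrary to hypothesis.

*Step 3. Each of the three matrices has k-rank equal to its rank.*

Suppose that this fails for $C$. Then some non-zero vector of $\mathcal C$ has at least $d_C$ zeros. So the $M_i$ have a circuit with at most $n-d_C=d_{AB}$ members, and this circuit does not span $V_{AB}$. Let $S$ index all the $M_i$ in its span. Then $S$ is proper and connected, and $|S|\ge2$.

The $M_i$ with $i\notin S$ are non-zero modulo $V_{AB}(S)$. Let $T$ be a connected component of this quotient family. Every $\gamma\in\mathcal C$ restricts to a dependency of that component. No $c_i$ is zero, so $|T|\ge2$. Also $|T|\le n-|S|\le n-2$.

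The $2\times2$ minors of $\sum_{i\in T}\gamma_iM_i$ are quadratic forms on the dependencies of the component. They vanish on circuits by Step 1, and hence identically by Lemma 5. So every combination of the slices of $z(T)$ along mode $C$ has rank at most 1. A linear space of matrices of rank at most 1 has a common column factor or a common row factor. Thus $z(T)$ has a vector factor in mode $A$ or $B$, contrary to Step 2.

*Step 4. The three matrices are jointly Vandermonde.*

This step is [11, Theorem 4.2]. That theorem is stated over finite fields, so we give a version of its proof. Products of row vectors are taken entrywise.

Choose a set $I$ of $d_A+d_B+1$ indices, leaving out $d_C-2$. By Step 3, the vectors of $\mathcal C$ that vanish outside $I$ form a plane, and each non-zero vector in it has at most one zero in $I$. On $I$ this plane therefore has a basis $\gamma,\gamma\tau$, where $\gamma$ has no zeros and the entries of $\tau$ are distinct.

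Let $\mathcal A_I$ and $\mathcal B_I$ be the restrictions to $I$. They have dimensions $d_A$ and $d_B$. The space $\gamma(\mathcal A_I+\tau\mathcal A_I)$ is orthogonal to $\mathcal B_I$ for the standard bilinear form, so

$$\dim(\mathcal A_I+\tau\mathcal A_I)\le d_A+1$$

Each successive requirement $\tau g\in\mathcal A_I$, $\tau^2g\in\mathcal A_I,\dots$ thus imposes at most one linear condition on $g\in\mathcal A_I$. Hence there is $g\ne0$ with $g,\tau g,\dots,\tau^{d_A-1}g\in\mathcal A_I$.

If $g$ had at most $d_A$ non-zero entries, a combination of these vectors would have exactly one, contrary to Step 3. So they are independent and form a basis of $\mathcal A_I$. Let $\alpha_0,\dots,\alpha_{d_A-1}$ be the basis of $\mathcal A$ that extends them. Construct $\beta_0,\dots,\beta_{d_B-1}\in\mathcal B$ in the same way.

Each vector $\alpha_e\beta_{e'+1}-\alpha_{e+1}\beta_{e'}$ is a dependency of the $c_i$ and vanishes on $I$. It has at most $d_C-2$ non-zero entries, so it is zero by Step 3. At every index $i$, all pairs $(\alpha_e,\alpha_{e+1})$ and $(\beta_{e'},\beta_{e'+1})$ are therefore multiples of one non-zero pair. In these bases, $a_i$ and $b_i$ are thus multiples of Vandermonde columns with a common generator $\tau_i$, possibly infinite. The generators are distinct because the k-ranks are at least 2. A Möbius transformation makes them all finite.

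Finally, $\mathcal C$ is the space of dependencies of the $M_i$, which form a matrix of Vandermonde type of rank $n-d_C$. The identities

$$\sum_{i=1}^n\frac{\tau_i^{\,e}}{\prod_{i'\ne i}(\tau_i-\tau_{i'})}=0,\qquad0\le e\le n-2$$

show that $[c_i]$ is of Vandermonde type with the same generators. ■

## REFERENCES

1. Kruskal JB. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* 1977; **18**: 95–138.
2. Sidiropoulos ND, Bro R. On the uniqueness of multilinear decomposition of *N*-way arrays. *J. Chemometrics* 2000; **14**: 229–239.
3. Derksen H. Kruskal's uniqueness inequality is sharp. *Linear Algebra Appl.* 2013; **438**: 708–712.
4. Domanov I, De Lathauwer L. On the uniqueness of the canonical polyadic decomposition of third-order tensors. Part II: uniqueness of the overall decomposition. *SIAM J. Matrix Anal. Appl.* 2013; **34**: 876–903.
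5. Chiantini L, Ottaviani G, Vannieuwenhoven N. Effective criteria for specific identifiability of tensors and forms. *SIAM J. Matrix Anal. Appl.* 2017; **38**: 656–681.
6. Lovitz B, Petrov F. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 2023; **11**: e27. Numbering as in arXiv:2103.15633.
7. ten Berge JMF, Sidiropoulos ND. On uniqueness in CANDECOMP/PARAFAC. *Psychometrika* 2002; **67**: 399–409.
8. Jiang T, Sidiropoulos ND. Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. *IEEE Trans. Signal Processing* 2004; **52**: 2625–2636.
9. Taveira Blomenhofer A, Lovitz B. Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562, 2026.
10. Angelini E, Chiantini L, Vannieuwenhoven N. Identifiability beyond Kruskal's bound for symmetric tensors of degree 4. *Rend. Lincei Mat. Appl.* 2018; **29**: 465–485.
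11. Mirandola D, Zémor G. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory* 2015; **61**: 4928–4937. Numbering as in arXiv:1501.06419.
12. Oxley J. *Matroid Theory* (2nd edn). Oxford University Press: Oxford, 2011.
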